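\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\Q}[2]{\widetilde{Q}_{\alpha}(#1\|#2)}
\newcommand{\Div}[2]{\widetilde{D}_{\alpha}(#1\|#2)}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\pinch}{\mathcal{P}}

\title{A direct proof of the R\'enyi criteria for\\ relative submajorization of multiple-state boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
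\maketitle

\begin{abstract}
A box is a finite tuple of positive semidefinite matrices, the last of which is invertible. Bunth and Vrana showed that the sandwiched R\'enyi quantities of orders $\alpha\ge1$ characterize asymptotic relative submajorization of boxes, and that strict inequalities, including the one of order $\infty$, suffice for many-copy and catalytic transformations. Their proof combines duality theorems for preordered semirings with a classification of monotone homomorphisms. We prove both statements by writing down the transformation as an average of maps that perform a test and prepare a state. The tools are the pinching inequality, basic properties of Schatten norms, and an observation about affine functions on an interval. The construction also bounds the subexponential factor in the asymptotic relation by $2^{O(\sqrt n\log n)}$.
\end{abstract}

\section{Introduction}

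In the resource theory of asymmetric distinguishability \cite{matsumoto,wangwilde,bst}, one asks when a single quantum operation converts one pair of states into another. Relative submajorization \cite{renes} is a variant in which the operation may fail and the target is specified by operator inequalities. Bunth and Vrana \cite{bv} extended it to \emph{boxes} $x=(\rho_1,\ldots,\rho_m,\sigma)$, that is, tuples of positive semidefinite operators on a finite dimensional Hilbert space with $\sigma$ invertible. The box $x$ relatively submajorizes $y=(\rho_1',\ldots,\rho_m',\sigma')$, written $x\succcurlyeq y$, if some completely positive trace nonincreasing map $T$ satisfies $T(\rho_i)\ge\rho_i'$ for all $i$ and $T(\sigma)\le\sigma'$. The asymptotic relation $x\succsim y$ compares $n$th tensor powers and allows a factor $2^{o(n)}$ in the first $m$ inequalities.

The purpose of this paper is to give a short, self-contained proof of the main result of \cite{bv}. It is expressed through the sandwiched R\'enyi quantities \cite{mdsft,wwy}
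\begin{equation}
\Q{\rho}{\sigma}=\Tr\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha,
\end{equation}
and has two parts, valid for all boxes $x$ and $y$ as above.
\begin{enumerate}
\item (Theorem~\ref{thm:asymptotic}) The relation $x\succsim y$ holds if and only if $\Q{\rho_i}{\sigma}\ge\Q{\rho_i'}{\sigma'}$ for all $i$ and all $\alpha\in[1,\infty)$.
\item (Corollary~\ref{cor:strict}) If all these inequalities are strict, and also
\begin{equation}\label{eq:strictmax}
\norm[\infty]{\sigma^{-1/2}\rho_i\sigma^{-1/2}}>\norm[\infty]{{\sigma'}^{-1/2}\rho_i'{\sigma'}^{-1/2}}\qquad\text{for all }i,
\end{equation}
then $x^{\otimes n}\succcurlyeq y^{\otimes n}$ for all large $n$, and $x\otimes z\succcurlyeq y\otimes z$ for some box $z$ with nonzero components.
\end{enumerate}
A one-dimensional target in (i) yields the strong converse exponent for testing a finite composite null hypothesis against a simple alternative.

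The earlier proofs that we know of go through preordered semirings. Perry, Vrana and Werner \cite{pvw} treated the asymptotic relation for pairs in this way. The proof in \cite{bv} invokes the duality theorems of Vrana \cite{vrana} and Fritz \cite{fritz}, verifies their hypotheses, and determines all real and tropical monotone homomorphisms, first on classical and then on quantum boxes. The sequel \cite{equivariant} obtains both parts, for positive definite families, from Fritz's theorem, and again needs a classification. The recent work \cite{completions} develops the same method further. The proof below uses neither a duality theorem nor a classification, and it does not replace them by a large deviation theorem, a known error exponent or the data processing inequality. It also shows that in (i) measure-and-prepare maps suffice, with a factor $2^{O(\sqrt n\log n)}$. The classification of homomorphisms is a separate result of \cite{bv}, which we do not reprove.

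The main point is one operator inequality (Proposition~\ref{prop:decomposition}). Up to a polynomial factor, $\rho^{\otimes n}$ lies below an average of operators $(p_j/q_j)\sigma^{\otimes n}P_j$, where $P_j$ is a projection and $p_j,q_j$ are its weights under $\rho^{\otimes n},\sigma^{\otimes n}$. We use it on both sides of the transformation. On the target, it reduces the task to finding tests on the source with prescribed weights. On blocks of about $\sqrt n$ copies of the source, it supplies tests that nearly attain every R\'enyi quantity, and a tensor product of two kinds of these has the prescribed weights up to a subexponential loss.

Several ingredients have precedents. Testing followed by preparation is the standard way to convert pairs of states \cite{matsumoto,wangwilde,bst}, and pinched tests give sufficient conditions for approximate conversion in \cite{lcrtk}. Pinching is Hayashi's technique \cite{hayashi}, and slicing a likelihood ratio into levels is a familiar information spectrum device. Lemma~\ref{lem:holder} is the one-shot bound of Mosonyi and Ogawa \cite{mo}; see \cite{chenggao} for its relation to H\"older's inequality. Proposition~\ref{prop:tests} is a uniform version of the achievability half of their strong converse theorem. In proving it we use convexity in place of a change of measure, in the spirit of the proof of Cram\'er's theorem by Cerf and Petit \cite{cerfpetit}. Related classical orders were analyzed directly, by large deviations, in \cite{an,jensen,mpst}. Averaging over $i$ already occurs in an auxiliary step of \cite[Section 5]{bv}, and the catalyst is that of Duan, Feng, Li and Ying \cite{dfly}.

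Section~\ref{sec:preliminaries} fixes notation. Section~\ref{sec:decomposition} proves the operator inequality, and Section~\ref{sec:tests} constructs the tests. They are assembled into transformations in Section~\ref{sec:transformations}. Section~\ref{sec:discrimination} recovers the error exponents found in \cite{bv}.

\section{Preliminaries}\label{sec:preliminaries}

Hilbert spaces are finite dimensional, logarithms are to base $2$, and $m\ge1$ is fixed. A \emph{pair} $(\rho,\sigma)$ consists of operators $\rho\ge0$ and $\sigma>0$ on a space $\Hil$, whose dimension we denote by $d$. Boxes and pairs need not be normalized, and the operators $\rho_i$ may be singular or zero. Direct sums and tensor products of boxes are taken componentwise. A \emph{test} is an operator $0\le\Pi\le I$. A \emph{measure-and-prepare map} has the form $X\mapsto\sum_j(\Tr XM_j)\tau_j$, where the $\tau_j$ are states, $M_j\ge0$ and $\sum_jM_j\le I$. Such maps are completely positive and trace nonincreasing, and they form a convex set.

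\begin{definition}[\cite{bv}]\label{def:asymptotic}
For boxes $x=(\rho_1,\ldots,\rho_m,\sigma)$ and $y=(\rho_1',\ldots,\rho_m',\sigma')$, the relation $x\succsim y$ means that there are integers $k_n\ge0$ with $k_n/n\to0$ such that, for every $n\ge1$, some completely positive trace nonincreasing map $T$ satisfies
\begin{equation}\label{eq:asymptotic}
2^{k_n}T(\rho_i^{\otimes n})\ge{\rho_i'}^{\otimes n}\quad(i=1,\ldots,m),\qquad T(\sigma^{\otimes n})\le{\sigma'}^{\otimes n}.
\end{equation}
\end{definition}

We parametrize the orders $\alpha\in[1,\infty]$ by $s=1-1/\alpha\in[0,1]$ and work with the Schatten norms
\begin{equation}
N_s(\rho,\sigma)=\norm[1/(1-s)]{\sigma^{-s/2}\rho\,\sigma^{-s/2}}.
\end{equation}
Thus $N_s=\widetilde Q_\alpha^{1/\alpha}$ for $s<1$. At the endpoints, $N_0(\rho,\sigma)=\Tr\rho$, and $N_1(\rho,\sigma)$ is the least $\lambda\ge0$ with $\rho\le\lambda\sigma$. Standard properties of Schatten norms show that $N_s$ is increasing and subadditive in $\rho\ge0$, and that for scalars $A,B>0$
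\begin{equation}\label{eq:scaling}
N_s(A\rho,B\sigma)=AB^{-s}N_s(\rho,\sigma),\qquad N_s(\rho^{\otimes n},\sigma^{\otimes n})=N_s(\rho,\sigma)^n.
\end{equation}
The function $s\mapsto N_s(\rho,\sigma)$ is continuous on $[0,1]$. At $s=1$ this follows from $\norm[\infty]{X}\le\norm[1/(1-s)]{X}\le d^{1-s}\norm[\infty]{X}$.

The \emph{pinching} by $S=\sigma^{\otimes n}$ is the positive unital map $\pinch(X)=\sum_\lambda E_\lambda XE_\lambda$, where $E_\lambda$ runs over the eigenprojections of $S$. The operator $\pinch(X)$ commutes with $S$, and $\Tr\pinch(X)Y=\Tr XY$ whenever $Y$ commutes with $S$. Since $S$ has at most $(n+1)^d$ distinct eigenvalues, the pinching inequality \cite{hayashi} gives
\begin{equation}\label{eq:pinching}
X\le(n+1)^d\,\pinch(X)\qquad\text{for all }X\ge0.
\end{equation}

\section{Decomposition of tensor powers}\label{sec:decomposition}

We compare $N_s$ with the ratios $\Tr\rho\Pi/(\Tr\sigma\Pi)^s$ given by tests. No test exceeds $N_s$.

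\begin{lemma}\label{lem:holder}
Let $(\rho,\sigma)$ be a pair, $q>0$, and $\Pi$ a test with $\Tr\sigma\Pi\le q$. Then $\Tr\rho\Pi\le q^sN_s(\rho,\sigma)$ for all $s\in[0,1]$.
\end{lemma}
\begin{proof}
This is clear for $s=0$, so let $s>0$. The test $Y=\pinch(\Pi^{\otimes n})$ commutes with $S=\sigma^{\otimes n}$, hence
\begin{equation}
\norm[1/s]{S^{s/2}YS^{s/2}}=(\Tr SY^{1/s})^s\le(\Tr SY)^s\le q^{ns}.
\end{equation}
By \eqref{eq:pinching} and H\"older's inequality with exponents $1/(1-s)$ and $1/s$,
\begin{equation}
(\Tr\rho\Pi)^n\le(n+1)^d\Tr\rho^{\otimes n}Y\le(n+1)^dN_s(\rho,\sigma)^nq^{ns}.
\end{equation}
Take $n$th roots and let $n\to\infty$.
\end{proof}

On tensor powers there is a converse up to a polynomial factor, and it comes from an inequality between operators.

\begin{proposition}\label{prop:decomposition}
For every pair $(\rho,\sigma)$ with $\rho\ne0$ there is a polynomial $c$ with the following property. For each $n\ge1$ there are projections $P_0,\ldots,P_{J-1}$ commuting with $\sigma^{\otimes n}$ such that $p_j=\Tr\rho^{\otimes n}P_j$ and $q_j=\Tr\sigma^{\otimes n}P_j$ are positive, and
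\begin{align}
\rho^{\otimes n}&\le\frac{c(n)}{J}\sum_j\frac{p_j}{q_j}\,\sigma^{\otimes n}P_j,\label{eq:operator}\\
N_s(\rho,\sigma)^n&\le c(n)\max_jp_jq_j^{-s}\qquad\text{for all }s\in[0,1].\label{eq:scalar}
\end{align}
\end{proposition}
\begin{proof}
Both inequalities are invariant under rescaling $\rho$ and $\sigma$, so assume $\Tr\rho=\Tr\sigma=1$. Put $D=\log N_1(\rho,\sigma)\ge0$, $S=\sigma^{\otimes n}$ and $L=S^{-1}\pinch(\rho^{\otimes n})$. Then $L$ commutes with $S$, and pinching $\rho^{\otimes n}\le2^{nD}S$ shows that $0\le L\le2^{nD}I$.

Let $P_0=I$, and for $j\ge1$ let $P_j$ be the spectral projection of $L$ for the interval $[2^j,\infty)$. We keep the nonzero ones, whose number $J$ is at most $nD+1$. We have $p_j=\Tr SLP_j\ge2^jq_j>0$: for $j\ge1$ by the choice of $P_j$, and for $j=0$ by normalization. Every $\lambda\ge0$ is smaller than the largest term of $2+\sum_{j\ge1:\,2^j\le\lambda}2^{j+1}$. Applied to the eigenvalues of $L$, this gives
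\begin{equation}
L\le\sum_j2^{j+1}P_j\le2\sum_j\frac{p_j}{q_j}P_j.
\end{equation}
Multiply by $S$, which commutes with both sides, and use $\rho^{\otimes n}\le(n+1)^dSL$. We obtain \eqref{eq:operator} with $c(n)=2(n+1)^d(nD+1)$.

Finally, $N_s(SP_j,S)=\norm[1/(1-s)]{S^{1-s}P_j}=q_j^{1-s}$. Applying the increasing, subadditive and homogeneous function $N_s(\,\cdot\,,S)$ to \eqref{eq:operator} therefore gives \eqref{eq:scalar}.
\end{proof}

\section{Construction of the tests}\label{sec:tests}

The best projection in \eqref{eq:scalar} depends on $s$, whereas we need one test that beats given weights for all $s$ at once. The function $s\mapsto\log(p_jq_j^{-s})$ is affine, and such functions add when tests are tensored. This leads to the following lemma.

\begin{lemma}\label{lem:lines}
Let $\ell,\ell_0,\ldots,\ell_{J-1}$ be affine functions with $\ell\le\max_j\ell_j$ on $[0,1]$. Then $\ell\le w\ell_a+(1-w)\ell_b$ on $[0,1]$ for some indices $a,b$ and some $w\in[0,1]$.
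\end{lemma}
\begin{proof}
Subtracting $\ell$, assume $\ell=0$. Let $s_0$ minimize the piecewise affine function $g=\max_j\ell_j\ge0$ on $[0,1]$. If $s_0$ is an endpoint, a function $\ell_a$ that agrees with $g$ near $s_0$ is also minimal at $s_0$, so $\ell_a\ge0$. Otherwise let $\ell_a$ and $\ell_b$ agree with $g$ just to the left and just to the right of $s_0$. Their slopes are nonpositive and nonnegative, respectively, so a convex combination of them equals the constant $g(s_0)\ge0$.
\end{proof}

\begin{proposition}\label{prop:tests}
For every pair $(\rho,\sigma)$ with $\rho\ne0$ there is a nonnegative sequence $\delta_n=O(\sqrt n\log n)$, depending only on the pair, with the following property. If $n\ge1$ and $p,q>0$ satisfy
\begin{equation}\label{eq:admissible}
pq^{-s}\le N_s(\rho,\sigma)^n\qquad\text{for all }s\in[0,1],
\end{equation}
then some test $\Pi$ satisfies $\Tr\rho^{\otimes n}\Pi\ge2^{-\delta_n}p$ and $\Tr\sigma^{\otimes n}\Pi\le q$.
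\end{proposition}
\begin{proof}
By \eqref{eq:scaling}, replacing $(\rho,\sigma,p,q)$ by $(A\rho,B\sigma,A^np,B^nq)$ changes neither the hypothesis nor the conclusion. So assume $\Tr\rho=\Tr\sigma=1$, and again put $D=\log N_1(\rho,\sigma)\ge0$. Apply Proposition~\ref{prop:decomposition} to $t=\lceil\sqrt n\rceil$ copies, and set
\begin{equation}
\ell_j(s)=\log(p_jq_j^{-s}),\qquad\delta_n=\frac nt\log c(t)+2tD=O(\sqrt n\log n).
\end{equation}
Since $p_j\le1$ and $p_j\le2^{tD}q_j$, we have $\ell_j\le tD$ at both endpoints, and hence on $[0,1]$.

By \eqref{eq:admissible} and \eqref{eq:scalar}, the affine function $\ell(s)=\frac tn\log(pq^{-s})-\log c(t)$ lies below $\max_j\ell_j$. Take $a,b,w$ from Lemma~\ref{lem:lines}, and let $n_1=\lfloor wn/t\rfloor$ and $n_2=\lfloor(1-w)n/t\rfloor$. Then on $[0,1]$
\begin{equation}\label{eq:rounding}
\begin{split}
\log(pq^{-s})&\le\frac nt\log c(t)+\frac{wn}{t}\ell_a(s)+\frac{(1-w)n}{t}\ell_b(s)\\
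&\le\delta_n+n_1\ell_a(s)+n_2\ell_b(s),
\end{split}
\end{equation}
because each of the two roundings costs at most $tD$.

Let $P=P_a^{\otimes n_1}\otimes P_b^{\otimes n_2}\otimes I$, where the identity acts on the remaining $n-t(n_1+n_2)\ge0$ copies. Its weights under $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ are $\bar p=p_a^{n_1}p_b^{n_2}$ and $\bar q=q_a^{n_1}q_b^{n_2}$. At $s=0$ and $s=1$, inequality \eqref{eq:rounding} reads $p\le2^{\delta_n}\bar p$ and $p/q\le2^{\delta_n}\bar p/\bar q$. Hence the test $\Pi=\min\{1,q/\bar q\}P$ satisfies
\begin{equation}
\Tr\sigma^{\otimes n}\Pi\le q,\qquad\Tr\rho^{\otimes n}\Pi=\min\{\bar p,\,q\bar p/\bar q\}\ge2^{-\delta_n}p,
\end{equation}
as required.
\end{proof}

\section{Asymptotic, many-copy and catalytic transformations}\label{sec:transformations}

We can now write down the transformation. It chooses one term of the decomposition of the target at random, performs a matching test on the source, and prepares the normalized term if the test accepts.

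\begin{theorem}\label{thm:asymptotic}
For boxes $x=(\rho_1,\ldots,\rho_m,\sigma)$ and $y=(\rho_1',\ldots,\rho_m',\sigma')$ the following are equivalent:
\begin{enumerate}
\item $\Q{\rho_i}{\sigma}\ge\Q{\rho_i'}{\sigma'}$ for all $i$ and all $\alpha\in[1,\infty)$;
\item $x\succsim y$.
\end{enumerate}
In this case \eqref{eq:asymptotic} can be satisfied by measure-and-prepare maps with $k_n=O(\sqrt n\log n)$, the implied constant depending on $x$ and $y$.
\end{theorem}
\begin{proof}
By continuity at $s=1$, condition (i) is equivalent to
\begin{equation}\label{eq:condition}
N_s(\rho_i,\sigma)\ge N_s(\rho_i',\sigma')\qquad\text{for all $i$ and all }s\in[0,1].
\end{equation}

Assume \eqref{eq:condition}. Fix $n$ and an index $i$ with $\rho_i'\ne0$; then also $\rho_i\ne0$. Apply Proposition~\ref{prop:decomposition} to $n$ copies of the target pair $(\rho_i',\sigma')$, obtaining $P_j,p_j,q_j$ and a polynomial $c_i$. By Lemma~\ref{lem:holder},
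\begin{equation}
p_jq_j^{-s}\le N_s(\rho_i',\sigma')^n\le N_s(\rho_i,\sigma)^n\qquad\text{for all }s\in[0,1].
\end{equation}
Proposition~\ref{prop:tests} for the source pair $(\rho_i,\sigma)$ thus provides tests $\Pi_j$ with $\Tr\rho_i^{\otimes n}\Pi_j\ge2^{-\delta_{i,n}}p_j$ and $\Tr\sigma^{\otimes n}\Pi_j\le q_j$, where $\delta_{i,n}$ does not depend on $j$. Define
\begin{equation}\label{eq:map}
T_i(X)=\frac1J\sum_j(\Tr X\Pi_j)\,\frac{{\sigma'}^{\otimes n}P_j}{q_j}.
\end{equation}
This is a measure-and-prepare map, since each ${\sigma'}^{\otimes n}P_j/q_j$ is a state and $\frac1J\sum_j\Pi_j\le I$. Using \eqref{eq:operator} in the second line, we get
\begin{equation}
\begin{aligned}
T_i(\sigma^{\otimes n})&\le\frac1J\sum_j{\sigma'}^{\otimes n}P_j\le{\sigma'}^{\otimes n},\\
T_i(\rho_i^{\otimes n})&\ge\frac{2^{-\delta_{i,n}}}{J}\sum_j\frac{p_j}{q_j}{\sigma'}^{\otimes n}P_j\ge\frac{2^{-\delta_{i,n}}}{c_i(n)}\,{\rho_i'}^{\otimes n}.
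\end{aligned}
\end{equation}
If $\rho_i'=0$, the same final bounds hold with $T_i=0$, $\delta_{i,n}=0$ and $c_i=1$. The average $T=\frac1m\sum_iT_i$ satisfies $T(\sigma^{\otimes n})\le{\sigma'}^{\otimes n}$ and $T(\rho_i^{\otimes n})\ge\frac1mT_i(\rho_i^{\otimes n})$. Therefore \eqref{eq:asymptotic} holds with
\begin{equation}
k_n=\max_i\left\lceil\delta_{i,n}+\log(m\,c_i(n))\right\rceil=O(\sqrt n\log n).
\end{equation}

Conversely, assume $x\succsim y$. To prove \eqref{eq:condition} we may suppose that $\rho_i'\ne0$. Given $n$, take $T$ as in \eqref{eq:asymptotic}, and decompose the target pair as before. The adjoint $T^*$ is positive and $T^*(I)\le I$, so $T^*(P_j)$ is a test. By \eqref{eq:asymptotic}, its weight is at most $q_j$ under $\sigma^{\otimes n}$ and at least $2^{-k_n}p_j$ under $\rho_i^{\otimes n}$. Now \eqref{eq:scalar} and Lemma~\ref{lem:holder} give
\begin{equation}
N_s(\rho_i',\sigma')^n\le c_i(n)\max_jp_jq_j^{-s}\le c_i(n)\,2^{k_n}N_s(\rho_i,\sigma)^n.
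\end{equation}
Taking $n$th roots and letting $n\to\infty$ proves \eqref{eq:condition}.
\end{proof}

Strict inequalities leave an exponential margin, which absorbs the factor $2^{k_n}$.

\begin{corollary}\label{cor:strict}
Let $x$ and $y$ be boxes such that $\Q{\rho_i}{\sigma}>\Q{\rho_i'}{\sigma'}$ for all $i$ and all $\alpha\in[1,\infty)$, and such that \eqref{eq:strictmax} holds. Then
\begin{enumerate}
\item $x^{\otimes n}\succcurlyeq y^{\otimes n}$ for all sufficiently large $n$;
\item $x\otimes z\succcurlyeq y\otimes z$ for some box $z$ all of whose components are nonzero.
\end{enumerate}
\end{corollary}
\begin{proof}
The hypotheses say that $N_s(\rho_i,\sigma)>N_s(\rho_i',\sigma')\ge0$ for all $i$ and all $s\in[0,1]$. In particular $\rho_i\neq0$. By continuity and compactness, there is an $\epsilon>0$ with $2^{-\epsilon}N_s(\rho_i,\sigma)\ge N_s(\rho_i',\sigma')$ for all $i$ and $s$. Theorem~\ref{thm:asymptotic}, applied to $(2^{-\epsilon}\rho_1,\ldots,2^{-\epsilon}\rho_m,\sigma)$ and $y$, gives for each $n$ a completely positive trace nonincreasing map $T$ with
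\begin{equation}
2^{k_n-\epsilon n}\,T(\rho_i^{\otimes n})\ge{\rho_i'}^{\otimes n}\quad(i=1,\ldots,m),\qquad T(\sigma^{\otimes n})\le{\sigma'}^{\otimes n}.
\end{equation}
For all large $n$ we have $k_n\le\epsilon n$, which proves (i).

Fix such an $n\ge2$ and its map $T$. Following \cite{dfly}, put
\begin{equation}
z=\bigoplus_{j=0}^{n-1}x^{\otimes j}\otimes y^{\otimes(n-1-j)},\qquad v=\bigoplus_{j=1}^{n-1}x^{\otimes j}\otimes y^{\otimes(n-j)},
\end{equation}
where a zeroth power is the box $(1,\ldots,1)$ on $\mathbb C$. The components of $z$ are nonzero because of the summand $x^{\otimes(n-1)}$. Up to unitaries that reorder summands and tensor factors, $x\otimes z=x^{\otimes n}\oplus v$ and $y\otimes z=y^{\otimes n}\oplus v$. The map that deletes the two off-diagonal blocks, applies $T$ to the first diagonal block and keeps the second is completely positive and trace nonincreasing, and it proves (ii).
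\end{proof}

\section{Application to state discrimination}\label{sec:discrimination}

We close by recovering the exponents of \cite[Section 6]{bv}. Let $x=(\rho_1,\ldots,\rho_m,\sigma)$ be a box of states, and write $\widetilde D_\alpha=\frac1{\alpha-1}\log\widetilde Q_\alpha$, so that $\log N_s=s\widetilde D_\alpha$ for $0<s<1$. For $r\ge0$ put
\begin{equation}\label{eq:exponent}
H_i(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-\Div{\rho_i}{\sigma}\right]=\max_{s\in[0,1]}\left[sr-\log N_s(\rho_i,\sigma)\right].
\end{equation}

\subsection{Composite null hypothesis}

The completely positive trace nonincreasing maps into $\mathbb C$ are the maps $X\mapsto\Tr X\Pi$ with $\Pi$ a test. Hence $x\succsim(2^{-R},\ldots,2^{-R},2^{-r})$ says that there are tests $\Pi_n$ with $\min_i\Tr\rho_i^{\otimes n}\Pi_n\ge2^{-Rn-o(n)}$ and $\Tr\sigma^{\otimes n}\Pi_n\le2^{-rn}$. Since $N_s(2^{-R},2^{-r})=2^{sr-R}$, Theorem~\ref{thm:asymptotic} shows that such tests exist if and only if $R\ge\max_iH_i(r)$.

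\subsection{Multiple hypotheses}

When each $\rho_i$ has its own outcome, the exponents can be chosen independently.

\begin{corollary}
Let $x$ be a box of states and $R_i,r_i\ge0$ for $i=1,\ldots,m$. There are tests $\Pi_{n,i}$ with $\sum_i\Pi_{n,i}\le I$ and
\begin{equation}
\Tr\rho_i^{\otimes n}\Pi_{n,i}\ge2^{-R_in-o(n)},\qquad\Tr\sigma^{\otimes n}\Pi_{n,i}\le2^{-r_in}\qquad(i=1,\ldots,m)
\end{equation}
if and only if $R_i\ge H_i(r_i)$ for all $i$.
\end{corollary}
\begin{proof}
By \eqref{eq:exponent}, the condition means that $2^{sr_i-R_i}\le N_s(\rho_i,\sigma)$ for all $i$ and $s$. It is necessary by Lemma~\ref{lem:holder}, applied to $n$ copies with $n\to\infty$. If it holds, apply Proposition~\ref{prop:tests} to each pair $(\rho_i,\sigma)$ with $p=2^{-R_in}$ and $q=2^{-r_in}$, and divide the resulting tests by $m$.
\end{proof}

\end{document}
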